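\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\us}{u^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Small-ball exponents for physics-informed learning]{Sharp Small-ball Exponents for Physics-informed Statistical Learning via Decoupling at Many Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The small-ball method yields error rates for physics-informed estimators when differences of candidate functions cannot concentrate on events of small probability. Sobolev balls lack this property, and Marcondes asked whether the equation can restore it. We determine the extent to which it does for every periodic linear equation with constant integer coefficients in at most four variables, of any order and type. At distance $r$ from the target, the small-ball probability on the sub-level sets of the penalty is $r^{\ell/s+o(1)}$, where $s$ is the smoothness and $\ell$ is the largest rank of an affine lattice on which the symbol vanishes. This gives minimax rates, up to arbitrarily small powers, under heavy-tailed noise and adversarial corruption. The main step is a discrete restriction theorem for the integer points of an arbitrary algebraic set in four variables, with no convexity or curvature hypothesis. A version holds in every dimension, with $\ell$ replaced by the largest dimension of a complex affine subspace of the set. The proof replaces the rescaling used in decoupling theory by the passage to a new prime.
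\end{abstract}

\maketitle

\section{Introduction}

Let $X$ have the uniform distribution $\mu$ on $\Omega=(\mathbb{R}/2\pi\Z)^d$, $d\ge2$, and let $Y=\us(X)+e$, with $\E[e\mid X]=0$ and $\E[e^2\mid X]\le\sigma^2$. The unknown function $\us$ belongs to the unit ball $\Hc$ of the real Sobolev space $H^s$ and is known to solve
\begin{equation}\label{eq}
\D\us=g,
\end{equation}
where $\D\ne0$ is a linear differential operator with constant integer coefficients. Time, if present, is one of the $d$ variables. A physics-informed estimator adds to its data-fitting criterion a multiple of the penalty
\[
\Psi(h)=\norm{\D h-g}_2^2 .
\]
Throughout, $\norm{\cdot}_q$ is the norm of $L_q(\mu)$.

Marcondes \cite{Mar} studied two questions about such estimators:
\begin{itemize}
\item[] \textbf{(A):} \textit{Is accuracy lost when \eqref{eq} is penalized instead of imposed?}
\item[] \textbf{(B):} \textit{How much accuracy is gained by using \eqref{eq}?}
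\end{itemize}
His bounds rest on a small-ball assumption, which he verified for classes of finite dimension. He observed that it fails for Sobolev balls, and left open whether it can be recovered on the sub-level sets of $\Psi$, in particular when \eqref{eq} has infinitely many independent solutions. This is the question we study:
\begin{itemize}
\item[] \textbf{(C):} \textit{Which equations prevent their approximate solutions from concentrating on sets of small probability, and to what degree?}
\end{itemize}
We answer \textbf{(C)} at the level of exponents for every $\D$ when $d\le4$, and draw the consequences for \textbf{(A)} and \textbf{(B)}.

\subsection{The statistics of physics-informed regularization}

Penalties of this kind were popularised by physics-informed neural networks \cite{RPK}. Error rates have been obtained through kernel methods \cite{BM,DBBB} and through local complexities \cite{Mar,Sca}. Doum\`eche \cite{Dou} found minimax rates for classes of elliptic and hyperbolic equations with constant coefficients; see also \cite{When}. In these works the gain comes from the \emph{number} of solutions below a given frequency.

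Question \textbf{(C)} concerns their \emph{shape}. If two solutions differ only on a set of probability $\eta$, then corrupting a fraction of order $\eta$ of the data hides the difference, however large the sample. Robustness of physics-informed estimators to gross errors has been explored numerically \cite{KK}, but we know of no theory that says how it depends on the equation.

\subsection{Small-ball method and discrete restriction}

The small-ball method \cite{Men15} requires $Pr(|w(X)|\ge c\norm{w}_2)$ to be bounded below for the relevant differences $w$. This follows from an inequality $\norm{w}_q\le C\norm{w}_2$ with $q>2$. For periodic solutions of $\D w=0$, such an inequality is a discrete restriction estimate for the integer zeros of the symbol.

Curves in the plane are handled by an argument of Zygmund \cite{Zyg}. In higher dimension the problem was raised by Bourgain \cite{Bou}. Bourgain and Demeter treated positively curved hypersurfaces, with a loss $N^{\varepsilon}$ at frequency $N$ \cite{BD15}, and nondegenerate indefinite ones, with a power loss determined by the real signature \cite{BD17}. For the paraboloid, estimates without loss, asked for in \cite{Bou,BZ}, are now known; see \cite{DFGGL,Wave,Wei} and the work of Yang used in \cite{Wei}. In three variables incidence geometry offers another route, with $q=4$ \cite{BD15,HK}, so the main novelty of our results lies in dimension $d\ge4$.

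Decoupling cuts a surface into small caps, rescales each cap and repeats. A rescaled cap of a non-convex surface resembles a quadric containing lines, even when the surface contains none, and those lines cause a power loss. We avoid rescaling. We decouple once modulo a power of a prime and then move to the next prime, at which the whole variety is visible again.

\subsection{Main contributions}

We prove the following.
\begin{itemize}
\item For an arbitrary algebraic set in at most four variables, the $L_2\to L_{8/3}$ constant of any set of its integer points of height $N$ is determined, up to $N^\varepsilon$, by the number of those points on one affine subspace of the algebraic set. In every dimension, a set without complex lines has $L_2\to L_{2d/(d-1)}$ constant $O(N^\varepsilon)$ (Theorem \ref{restriction}).
\item For $d\le4$, the small-ball exponent on the sub-level sets of $\Psi$ is exactly $\ell/s$, for an integer $\ell$ read off the symbol (Theorem \ref{main}).
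\item A physics-informed median-of-means estimator attains the minimax exponents under finite variance and adversarial corruption, unless the noise is extremely small (Corollary \ref{rates}).
\end{itemize}

For \textbf{(A)}, the soft penalty has the same guarantee as the hard constraint above an explicit threshold. For \textbf{(B)}, the equation reduces the dimension twice: to the growth exponent $\kappa$ of its solution space in the term caused by noise, and to $\ell$ in the term caused by corruption. The wave and Klein--Gordon equations have the same $\kappa$ and different $\ell$.

\subsection{Paper structure}

Section \ref{S2} contains the main results and Section \ref{S3} their statistical consequences, with examples. Sections \ref{S4} and \ref{S5} discuss scope and open cases. All proofs are in Section \ref{S6}.

\section{Small-ball Exponents for Physics-informed Statistical Learning}\label{S2}

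\subsection{Characteristic set of the equation}

Define the symbol by $\D e^{\mathrm{i}\xi\cdot x}=P(\xi)e^{\mathrm{i}\xi\cdot x}$ and write $P=P_1+\mathrm{i}P_2$, where $P_1,P_2$ have integer coefficients. Set
\[
V=\{\xi\in\C^d:P_1(\xi)=P_2(\xi)=0\},\qquad \Lambda=V\cap\Z^d,\qquad \Lambda_N=\Lambda\cap[-N,N]^d .
\]
The solutions of $\D w=0$ are the functions with spectrum in $\Lambda$, which we assume is nonempty. Note that $\Lambda=-\Lambda$ and that $|P|\ge1$ on $\Z^d\setminus\Lambda$. We use the norm $\norm{w}_{H^s}^2=\sum_\xi\langle\xi\rangle^{2s}|\hat w(\xi)|^2$, with $\langle\xi\rangle^2=1+|\xi|^2$.

\subsection{Flat dimension}

\begin{definition}
The \emph{flat dimension} $\ell$ of $\D$ is the largest integer such that $\Lambda$ contains a set $\xi_0+\Z v_1+\dots+\Z v_\ell$ with $v_1,\dots,v_\ell$ linearly independent. We write $\ell_\C\ge\ell$ for the largest dimension of a complex affine subspace of $V$. We put $\bar\ell=\ell$ if $d\le4$, and $\bar\ell=\ell_\C$ if $d\ge5$.
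\end{definition}

Such a lattice gives the solutions
\begin{equation}\label{travel}
e^{\mathrm{i}\xi_0\cdot x}\,\varphi(v_1\cdot x,\dots,v_\ell\cdot x)
\end{equation}
for every profile $\varphi$. These waves do not disperse, and they concentrate when $\varphi$ is a narrow bump. The main result says that, for $d\le4$, no solution concentrates appreciably more.

\subsection{Statement of main results}

\begin{theorem}\label{main}
Fix $s>0$ and $\varepsilon>0$. There are $c,C>0$, depending only on $\D$, $s$ and $\varepsilon$, with the following properties.
\begin{itemize}
\item[(i)] If $\norm{w}_{H^s}\le2$, $r=\norm{w}_2>0$ and $\norm{\D w}_2\le r/8$, then
\begin{equation}\label{stable}
\norm{w\mathbf 1_E}_2\le r/4\quad\text{for every measurable $E$ with }\mu(E)\le c\,r^{\bar\ell/s+\varepsilon}.
\end{equation}
In particular, $Pr(|w(X)|\ge r/2)\ge c\,r^{\bar\ell/s+\varepsilon}$.
\item[(ii)] For every $r\in(0,c]$ there is $w\in\Hc$ with $\D w=0$, $\norm{w}_2=r$ and $Pr(w(X)\ne0)\le C\,r^{\ell/s}$.
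\end{itemize}
\end{theorem}

Part (i) applies to $w=h-\us$ whenever $h\in\Hc$, $\Psi(h)\le\rho$ and $\norm{h-\us}_2\ge8\sqrt\rho$. Property \eqref{stable} is of the stable kind introduced in \cite{Men21}. The two parts match for every equation with $d\le4$, and in any dimension when $\ell_\C=\ell$.

For a finite set $S\subset\Z^d$, let $K_q(S)$ be the supremum of $\norm{u}_q/\norm{u}_2$ over complex trigonometric polynomials $u$ with spectrum in $S$. Theorem \ref{main} follows from the next result.

\begin{theorem}\label{restriction}
Let $V\subsetneq\C^d$ be the common zero set of finitely many polynomials with integer coefficients, and let $\varepsilon>0$. There is $C=C(V,\varepsilon)$ such that the following hold for all $N\ge2$ and all nonempty $S\subset V\cap\Z^d\cap[-N,N]^d$.
\begin{itemize}
\item[(a)] If $d\le4$, and $M(S)$ is the largest number of points of $S$ on an affine subspace contained in $V$, then
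\[
K_{8/3}(S)\le CN^{\varepsilon}M(S)^{1/8}.
\]
\item[(b)] For every $d\ge2$,
\[
K_{2d/(d-1)}(S)\le CN^{\ell_\C/(2d)+\varepsilon}.
\]
\end{itemize}
\end{theorem}

The integer points of an affine subspace of $V$ form an affine lattice of rank at most $\ell$, so $M(S)\le(2N+1)^\ell$. Taking a Dirichlet kernel for $\varphi$ in \eqref{travel} gives a matching lower bound. Hence $K_{8/3}(\Lambda_N)=N^{\ell/8+o(1)}$ whenever $d\le4$.

\section{Statistical effect of physics-informed penalization}\label{S3}

\subsection{Heavy tails and corrupted data}

Assume that $s>d/2$ and that $s$ is at least the order of $\D$. A sample of $n$ independent copies of $(X,Y)$ is drawn. An adversary then inspects it and replaces at most $\eta n$ of the pairs.

Least squares does not withstand this, so we use the minimax median-of-means procedure of \cite{LL}; see also \cite{LM}. Split the sample into $B\le n$ blocks of size $\lfloor n/B\rfloor$, let $L_b(h)$ be the mean squared error on block $b$, and let $\hat h$ minimise over $h\in\Hc$ the criterion
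\begin{equation}\label{mom}
\sup_{f\in\Hc}\Big\{\operatorname{Median}_b\big[L_b(h)-L_b(f)\big]+\lambda\big(\Psi(h)-\Psi(f)\big)\Big\}.
\end{equation}
The value $\lambda=\infty$ denotes the hard constraint: $h$ and $f$ are restricted to solutions of \eqref{eq}, and $\infty\cdot0=0$. Define the effective dimension
\[
k_\lambda(r)=\sum_{\xi\in\Z^d}\big(1+r^2\langle\xi\rangle^{2s}+\lambda|P(\xi)|^2\big)^{-1}.
\]

\begin{proposition}\label{estimator}
For every $\varepsilon>0$ there is $c=c(\D,s,\varepsilon)>0$ such that the following holds. If $\lambda\in[1,\infty]$, $B\ge10\eta n$, $r\in(0,1]$ and
\begin{equation}\label{cond}
\frac{B+k_\lambda(r)}{n}\le c\,\min\Big\{\frac{r^2}{\sigma^2},\ r^{\bar\ell/s+\varepsilon}\Big\},
\end{equation}
then $\norm{\hat h-\us}_2^2+\lambda\Psi(\hat h)\le r^2$ with probability at least $1-2e^{-B/800}$.
\end{proposition}

\begin{corollary}\label{rates}
Let $d\le4$ and $0<\sigma\le1$, and suppose that $\#\Lambda_N=N^{\kappa+o(1)}$ with $\kappa>0$. Fix a small $\varepsilon>0$.
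\begin{itemize}
\item[(i)] For $\delta\in(0,1)$, put $\bar\eta=\eta+\log(2/\delta)/n$, $B=\lceil800n\bar\eta\rceil$ and
\[
r=C\Big[(\sigma^2/n)^{\frac{s}{2s+\kappa+\varepsilon}}+\sigma\sqrt{\bar\eta}+\bar\eta^{\frac{s}{\ell+\varepsilon}}+n^{-\frac{s}{\kappa+\ell+2\varepsilon}}\Big].
\]
If $r\le1$ and $r^{-2d/(2s-d)}\le\lambda\le\infty$, then $\norm{\hat h-\us}_2\le r$ with probability at least $1-\delta$.
\item[(ii)] Let $g=0$ and $n\ge C$. For every estimator there are a solution $\us\in\Hc$, an admissible noise and an adversary for which, with probability at least $1/4$, the error is at least
\[
c\Big[(\sigma^2/n)^{\frac{s}{2s+\kappa}+\varepsilon}+\sigma\sqrt\eta+\eta^{s/\ell}\Big].
\]
The last term is omitted when $\ell=0$.
\end{itemize}
The constants depend only on $\D$, $s$ and $\varepsilon$.
\end{corollary}

Up to $\varepsilon$, the fourth term in (i) is smaller than the first when $\sigma^2\ge n^{-(2s-\ell)/(\kappa+\ell)}$. In that range the exponents in (i) and (ii) agree. The soft penalty therefore matches every estimator that uses \eqref{eq} exactly, which answers \textbf{(A)}.

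Without the equation, the proof of (ii) gives the same lower bound with $\kappa=\ell=d$, which answers \textbf{(B)}. The term $\eta^{s/\ell}$ matters when the uncorrupted sensors are accurate. It is the error that remains when $n\to\infty$ and $\sigma\to0$. If $\ell=0$, that error is smaller than every power of $\eta$.

\subsection{Examples}

With one time and three space variables, we have the following values.
\begin{center}
\begin{tabular}{llcc}
\hline
Equation & $\D$ & $\kappa$ & $\ell$\\
\hline
none & & $4$ & $4$\\
transport & $\partial_t+\partial_1$ & $3$ & $3$\\
wave & $\partial_t^2-\Delta$ & $2$ & $1$\\
Klein--Gordon & $\partial_t^2-\Delta+1$ & $2$ & $0$\\
plate & $\partial_t^2+\Delta^2$ & $3/2$ & $0$\\
\hline
\end{tabular}
\end{center}
These symbols factor into linear or quadratic ones. The next examples show the wider scope of Theorem \ref{restriction}.

The symbol of $\partial_t+\partial_1^3+\partial_2^3+\partial_3^3$ vanishes on $\tau=\xi_1^3+\xi_2^3+\xi_3^3$, whose curvature degenerates and changes signature. This set contains lattice lines and no planes, so $\ell=1$.

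For the linearised Zakharov--Kuznetsov operator $\partial_t+\partial_1\Delta$, every real line in $\tau=\xi_1|\xi|^2$ lies in the plane $\tau=\xi_1=0$. Thus $\ell=2$, while solutions with zero mean in $x_1$ have $M(S)=1$ and satisfy $\norm{u}_{8/3}\le CN^\varepsilon\norm{u}_2$.

The flat dimension is arithmetic. For $\partial_t^2+(\partial_1^2+\partial_2^2-a\partial_3^2)^2$, the real zero sets with $a=2$ and $a=3$ are linearly equivalent. Yet $\ell=1$ for $a=2$ and $\ell=0$ for $a=3$, because $x^2+y^2=3z^2$ has no nonzero integer solution.

\section{Extensions and limitations}\label{S4}

Theorem \ref{restriction} allows several polynomials, so it also applies to systems.

It gives the small-ball property for semilinear evolution equations as well, without periodicity in time. Let $\phi$ be an integer polynomial in at most three variables that is not affine on any lattice line. Suppose that, for $t\in[0,2\pi]$,
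\[
\partial_tw=\mathrm{i}\phi(-\mathrm{i}\nabla)w+F,\qquad \norm{w}_2=r,\qquad\norm{F}_2\le Ar,\qquad\norm{w}_{L^2_tH^s_x}\le2 .
\]
The difference of two solutions of $\partial_tu=\mathrm{i}\phi(-\mathrm{i}\nabla)u+G(u)$ satisfies the bound on $F$ when $G$ is $A$-Lipschitz. Start Duhamel's formula at a time at which the spatial $L_2$ norm of $w$ is at most $r$. By Minkowski's inequality and Theorem \ref{restriction}(a), the part of $w$ with spatial frequencies up to $N$ has $L_{8/3}$ norm at most $C(1+A)N^\varepsilon r$. The proof of Theorem \ref{main} then gives \eqref{stable} with $\bar\ell=0$ and $c$ depending on $A$.

\subsection{Limitations}

When $\ell=0$ we obtain the small-ball probability $cr^\varepsilon$, not a constant. So we do not verify the assumption of \cite{Mar} literally, and for the Schr\"odinger equation the lossless estimates cited above are stronger than ours.

For $d\ge5$ we only place the exponent between $\ell/s$ and $\ell_\C/s$. The upper value is not always correct, as the elliptic paraboloid shows.

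The proof needs integer frequencies. It does not address variable coefficients or general domains.

Finally, the tuning of \eqref{mom} uses a bound on $\eta$, and we make no claim about its computational cost.

\section{Final remarks}\label{S5}

In a class of finite dimension, one number describes the benefit of an equation, namely the dimension of its solution space. In a Sobolev ball there are two. The growth exponent $\kappa$ governs the averaging of noise, and the flat dimension $\ell$ governs the small-ball property and the correction of gross errors. We expect Theorem \ref{restriction}(a) to hold in every dimension for some $q>2$, with $1/8$ replaced by $1/2-1/q$. It is also natural to ask whether $N^\varepsilon$ can be removed for $q$ close to $2$.

\section{Proof of results}\label{S6}

Several ingredients are adaptations of known ideas. The separation into significant and negligible pieces follows Bourgain and Guth \cite{BG}, with algebraic sets in place of subspaces as in \cite{BDG}. Step 3 below is a $p$-adic form of the multilinear restriction estimate \cite{BCT}, proved scale by scale as in \cite{Guth}. Prime powers serve as scales in \cite{GLY,Woo}, and auxiliary polynomials and products of primes are used in the determinant method \cite{HB,Sal}. Lemma \ref{lists} is a second moment count in the manner of C\'ordoba \cite{Cor}.

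What is new is Proposition \ref{oneprime}, which decouples an arbitrary algebraic set into flats, its iteration over primes, and the treatment of the flats in Section \ref{S63}.

\subsection{Decoupling at one prime}

Let $q=2d/(d-1)$ and $K=K_q$. The triangle inequality, and interpolation between $L_2$ and $L_\infty$, give
\begin{equation}\label{trivial}
K(S\cup S')\le K(S)+K(S'),\qquad K(S)\le(\#S)^{1/2-1/q}.
\end{equation}
Fix nonzero integer polynomials of degree at most $m$ that define $V$, and a prime $p>\max\{m,2\}$. Let $\Z_p$ denote the $p$-adic integers. An element of a free $\Z_p$-module is \emph{primitive} if it is not divisible by $p$. A submodule is \emph{saturated} if the quotient is free.

A \emph{flat of level $j$} with saturated direction $L\subset\Z_p^d$ is a coset of $L+p^j\Z_p^d$. It is a \emph{cell}, \emph{line} or \emph{plane} when $L$ has rank $0$, $1$ or $2$. The flat through $\xi$ is \emph{admissible} if, for each defining polynomial $f$, all coefficients of the polynomial $y\mapsto f(\xi+y)$ on $L$ are divisible by $p^j$. Let $\mathcal T_j(L)$ be the set of admissible flats of level $j$ with direction $L$.

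For $A\subset\Z_p^d$, let $u_A$ be the part of $u$ with frequencies in $A$. For a finite subgroup $H\subset\Omega$, let $\E_H$ be the average over translations by $H$. Put $G_j=2\pi p^{-j}\Z^d/2\pi\Z^d$, and let $H_{j,L}\subset G_j$ be the annihilator of $L$. By orthogonality,
\begin{equation}\label{orth}
\E_{H_{j,L}}|u|^2=\sum_T|u_T|^2,
\end{equation}
where $T$ runs over all flats of level $j$ with direction $L$. If $\tau$ is a cell of level $j$, then $|u_\tau|$ is $G_j$-invariant. If $A$ is a union of $z$ such cells, interpolation on a $G_j$-orbit gives
\begin{equation}\label{flat}
\big(\E_{G_j}|u_A|^q\big)^{2/q}\le z^{1-2/q}\sum_{\tau\subset A}|u_\tau|^2 .
\end{equation}
Define the seminorm
\[
\mathcal N_j(u)=\bigg(\int_\Omega\max_L\ \E_{G_j}\Big[\Big(\sum_{T\in\mathcal T_j(L)}|u_T|^2\Big)^{q/2}\Big]d\mu\bigg)^{1/q}.
\]

\begin{proposition}\label{oneprime}
There is $C_0=C_0(d)$ with the following property. For every integer $R\ge3$ there are a finite set $\mathcal J$ of positive multiples of $R$ and a constant $C_R$, both independent of $p$, such that every trigonometric polynomial $u$ with spectrum in $V$ satisfies
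\[
\norm{u}_q\le C_R\sum_{j\in\mathcal J}p^{C_0j/R}\,\mathcal N_j(u).
\]
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the module of polynomials of degree at most $m$ over $\Z_p$, and let $\varrho$ be its rank. Put $a_t=R^{1+t(d+1)}$ for $0\le t\le\varrho$, and $\mathcal J=\{R,R^2,\dots,a_\varrho\}$.

\emph{Step 1: a range of levels with no new polynomial relation.} With $\tau$ running over cells of level $a$, set
\[
M_a(x)=\max_\tau|u_\tau(x)|,\qquad\Sigma_a(x)=\{\tau:|u_\tau(x)|>p^{-3da}M_a(x)\}.
\]
Both are $G_a$-invariant. Consider the saturated submodules of $\mathcal P$ that contain the defining polynomials and whose elements vanish modulo $p^a$ on all cells of $\Sigma_a(x)$. These cells meet $V\cap\Z^d$, so the saturation of the span of the defining polynomials is one such submodule. Choose one of maximal rank, $I_a(x)$, as a function of the set $\Sigma_a(x)$.

Taking $L=0$ shows that $\norm{M_a}_q\le\mathcal N_a(u)$. We may therefore restrict attention to points $x$ with $|u(x)|>M_{a_t}(x)$ for all $t$.

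Let $a=a_t$ and $a'=a_{t+1}$, and let $v$ be the part of $u$ with frequencies in the cells of $\Sigma_{a'}(x)$. The moduli of the discarded pieces of level $a'$ sum to at most $p^{-2da'}M_{a'}$ on the orbit $O=x+G_{a'}$. Since $M_a\ge p^{-da}|u|$ and $a'\ge3a$,
\begin{equation}\label{sig}
|v_\tau(x)|\ge(p^{-4da}-p^{-2da'})|u(x)|\ge\tfrac12p^{-4da}|u(x)|\qquad\text{for all }\tau\in\Sigma_a(x).
\end{equation}
So each cell of $\Sigma_a(x)$ contains a cell of $\Sigma_{a'}(x)$. Hence $I_{a'}(x)$ vanishes modulo $p^a$ on $\Sigma_a(x)$, and the rank of $I_{a_t}(x)$ is non-increasing in $t$. These $\varrho+1$ ranks lie in $[1,\varrho]$, so two consecutive ones are equal.

Let $X_t$ be the set of points under consideration for which the ranks at $a_t$ and $a_{t+1}$ are equal. Fix $t$ and a $G_{a'}$-orbit $O$ that meets $X_t$. The function $v$ and the module $I=I_{a'}$ depend only on $O$. If $F\in\mathcal P$ is primitive modulo $I$, then $I+\Z_pF$ is saturated and has larger rank. By maximality, for $x\in X_t\cap O$,
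\begin{equation}\label{maximal}
\text{every $F$ primitive modulo $I$ is nonzero modulo $p^a$ on some }\tau\in\Sigma_a(x).
\end{equation}

\emph{Step 2: the directions that preserve $I$.} Consider the linear map
\[
\Phi:\Z_p^d\to\operatorname{Hom}(I,\mathcal P/I),\qquad\Phi(h)F=\partial_hF\bmod I .
\]
By the Smith normal form, there are a basis $h_1,\dots,h_d$ and numbers $0\le\nu_1\le\dots\le\nu_d\le\infty$ such that $\Phi(h_l)$ is $p^{\nu_l}$ times a basis vector of the target, distinct for distinct $l$, or is zero when $\nu_l=\infty$. Between $a$ and $a'$ there are $d+1$ open intervals whose endpoints are consecutive powers of $R$. One of them, $(b,j)$ with $j=Rb$, contains no $\nu_l$. Let $L'$ be spanned by the $h_l$ with $\nu_l\le b$, let $k$ be its rank, and let $L$ be spanned by the other $h_l$. These choices depend only on $O$.

For $h\in L$, the derivative $\partial_h$ maps $I+p^j\mathcal P$ into itself. Since $p>m$ and $j\le a'$, Taylor's formula gives
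\begin{equation}\label{inv}
F(\xi+\cdot)|_L\equiv0\pmod{p^j}\qquad\text{for all $F\in I$ and all $\xi$ in the spectrum of $v$}.
\end{equation}
Thus the spectrum of $v$ is covered by $\mathcal T_j(L)$. Also $k\ge1$, because $I$ contains a primitive polynomial.

In each cell $\beta$ of level $2b$ that meets the spectrum of $v$, fix a point $\xi_\beta$ of that spectrum. Let $x\in X_t\cap O$. By \eqref{sig}, each $\tau\in\Sigma_a(x)$ contains such a cell with
\begin{equation}\label{large}
|v_\beta(x)|\ge\tfrac12p^{-6db}|u(x)|.
\end{equation}
Let $h\in L'$ be primitive. There is $F\in I$ with $\partial_hF=p^\nu F'+F''$, where $\nu\le b$, $F''\in I$ and $F'$ is primitive modulo $I$. By \eqref{maximal}, some $\beta$ satisfying \eqref{large} has $F'(\xi_\beta)\not\equiv0$ modulo $p^a$. As $F''(\xi_\beta)\equiv0$ modulo $p^{a'}$, the valuation of $\partial_hF(\xi_\beta)$ is at most $a+b-1\le2b-1$.

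Consider the linear forms $h\mapsto\partial_hF(\xi_\beta)$ on $L'$, with $F\in I$ and $\beta$ satisfying \eqref{large}. We have shown that the module they generate contains $p^{2b-1}(L')^*$. By Nakayama's lemma, $k$ of them generate it.

Call a tuple $(\beta_1,\dots,\beta_k)$, with repetitions allowed, \emph{transverse} if there are $F_l\in I$ such that the forms $w_l(h)=\partial_hF_l(\xi_{\beta_l})$ on $L'$ generate a module containing $p^{2b-1}(L')^*$. This notion depends only on $O$. On $X_t\cap O$ we have
\begin{equation}\label{broad}
|u|^q\le(2p^{6db})^q\sum_{\text{transverse}}\ \prod_{l=1}^k|v_{\beta_l}|^{q/k},
\end{equation}
and the sum has at most $p^{2bd^2}$ terms.

\emph{Step 3: the multilinear estimate.} Fix a transverse tuple and extend each $w_l$ by zero on $L$. We claim that, for $0\le z<j$ and $\xi,\xi'$ in the spectrum of $v_{\beta_l}$,
\begin{equation}\label{lift}
p^z\mid w_{l'}(\xi-\xi')\ \text{ for all }l'\quad\Longrightarrow\quad p^{z+1}\mid w_l(\xi-\xi').
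\end{equation}
Let $y,y'\in p^{2b}L'$ be the $L'$-components of $\xi-\xi_{\beta_l}$ and $\xi'-\xi_{\beta_l}$. We may assume $y\ne y'$; let $\nu$ be the valuation of $y-y'$. By transversality some $w_{l'}(y-y')$ has valuation at most $\nu+2b-1$, so $\nu+2b\ge z+1$. By \eqref{inv}, $F_l$ vanishes modulo $p^j$ at $\xi_{\beta_l}+y$ and at $\xi_{\beta_l}+y'$. The difference of these two values is congruent to $w_l(y-y')$ modulo $p^{\nu+2b}$. This proves \eqref{lift}.

Identify each $w_l$ with a vector of $\Z_p^d$. Let $H_z\subset\Omega$ be generated by the points $2\pi w_l/p^z$, and put $\rho_{l,z}=\E_{H_z}|v_{\beta_l}|^2$. By \eqref{lift}, $\rho_{l,z}$ is invariant under translation by $2\pi w_l/p^{z+1}$. So the function
\[
(n_1,\dots,n_k)\longmapsto\rho_{l,z}\Big(x+2\pi p^{-z-1}\sum_{l'}n_{l'}w_{l'}\Big)
\]
on $(\Z/p\Z)^k$ does not depend on $n_l$. For $k\ge2$ we have $q/(2k)\le1/(k-1)$, and the Loomis--Whitney inequality \cite{LW} together with Jensen's inequality gives
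\[
\E_{H_{z+1}}\prod_l\rho_{l,z}^{\,q/(2k)}\le\prod_l\rho_{l,z+1}^{\,q/(2k)}.
\]
For $k=1$ this is an identity. Apply it for $z=0,\dots,j-1$. The group $H_j$ has index at most $p^{2bk}$ in $H=H_{j,L}$, so
\begin{equation}\label{multi}
\E_{H_j}\prod_l|v_{\beta_l}|^{q/k}\le p^{bkq}\prod_l\big(\E_H|v_{\beta_l}|^2\big)^{q/(2k)}.
\end{equation}

\emph{Step 4: conclusion.} Let $[F]$ be the norm of $(\E_H|F|^2)^{1/2}$ in $L_q$ of the uniform measure on $O$. This seminorm is invariant under $G_{a'}$. Each $v_\beta$ is an average of unimodular multiples of $G_{2b}$-translates of $v$, so $[v_\beta]\le[v]$. By \eqref{broad}, \eqref{multi} and H\"older's inequality, the $L_q$ norm of $u\mathbf 1_{X_t}$ on $O$ is at most $2p^{C_0b}[v]$, with $C_0=7d+d^2$. By \eqref{orth}, \eqref{inv} and the bound on the discarded pieces,
\[
(\E_H|v|^2)^{1/2}\le\Big(\sum_{T\in\mathcal T_j(L)}|u_T|^2\Big)^{1/2}+M_{a'}\qquad\text{on }O .
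\]
Recall that $b=j/R\le a'/R$. Integrating over the orbits and summing over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{restriction}(b)}

The existence of an affine subspace of dimension $\ell_\C+1$ in $V$ is expressed by finitely many systems of polynomial equations over $\Z$, one for each choice of an invertible minor of a basis. None has a complex solution. By the Nullstellensatz, none has a solution modulo a large prime. So for large $p$, every admissible flat of level $j$ consists of at most $p^{j\ell_\C}$ cells. Minkowski's inequality and \eqref{flat} give, for $u$ with spectrum in $S$,
\[
\mathcal N_j(u)\le p^{j\ell_\C/(2d)}\Big(\sum_\tau\norm{u_\tau}_q^2\Big)^{1/2}\le p^{j\ell_\C/(2d)}\max_\tau K(S\cap\tau)\,\norm{u}_2 .
\]
Take $R\ge2C_0/\varepsilon$ in Proposition \ref{oneprime} and put $J=\max\mathcal J$. For every prime $p\ge p_0(V,\varepsilon)$, there are $1\le j\le J$ and a cell $\tau$ of level $j$ with
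\[
K(S)\le(p^j)^{\ell_\C/(2d)+\varepsilon}K(S\cap\tau).
\]
Replace $S$ by $S\cap\tau$ and repeat with the next prime. Stop when the product $Q$ of the moduli first exceeds $2N$. The remaining set is then a single point. There are $O(\log N)$ steps, so the last prime is $O(\log^2N)$ and $Q=O(N\log^{2J}N)$. Since $\varepsilon$ is arbitrary, the claim follows. \qed

\subsection{Proof of Theorem \ref{restriction}(a)}\label{S63}

Replacing $V$ by $V\times\{0\}$, we assume that $d=4$, so $q=8/3$. Call a zero $\xi$ of a polynomial $f$ \emph{curved} if $\nabla f(\xi)\ne0$ and the Hessian of $f$ at $\xi$ does not vanish identically on $\ker\nabla f(\xi)$.

\begin{lemma}\label{strata}
The set $V\cap\Z^4$ is a finite union of sets, each of which either lies in a hyperplane contained in $V$ or consists of curved zeros of one integer polynomial.
\end{lemma}

\begin{proof}
By Noetherian induction, it suffices to cover the rational points of a $\Q$-irreducible set $W\subset V$ outside a proper $\Q$-closed subset.

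Suppose $W$ has codimension at least two. There are integer polynomials $f_1,f_2$ vanishing on $W$ whose gradients are independent outside such a subset. On $W$, the polynomials $f_1$ and $f_1+f_2^2$ have the same gradient, and their Hessians differ by $2\nabla f_2\otimes\nabla f_2$. Each remaining point is therefore curved for one of them.

Suppose $W=\{f=0\}$ with $f$ irreducible over $\Q$. The zeros that are not curved form a $\Q$-closed set. If this set is all of $W$, the second fundamental form vanishes on the smooth part of $W$, so $W$ is a union of hyperplanes.
\end{proof}

Subsets of a hyperplane in $V$ are handled by \eqref{trivial}. So let $S$ consist of curved zeros of one polynomial $f$. Let $m$ bound the degrees of $f$ and of the polynomials defining $V$. From now on, admissibility and Proposition \ref{oneprime} refer to $\{f=0\}$.

The integer vectors $\partial_kf(\xi)e_l-\partial_lf(\xi)e_k$ span $\ker\nabla f(\xi)$. For $\xi\in S$, let $\Delta(\xi)$ be a nonzero value of the Hessian form on two of them. It is an integer of size at most $N^{C_1}$, where $C_1$ depends only on $f$. Call $\xi$ \emph{good} if $p\nmid\Delta(\xi)$. In that case $\nabla f(\xi)$ is primitive, the module $U_\xi=\ker\nabla f(\xi)\subset\Z_p^4$ has rank three, and the Hessian form $\mathsf Q_\xi$ is nonzero modulo $p$ on $U_\xi$.

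If an admissible flat of level $t$ contains a good point $\xi$, then its direction is congruent modulo $p^t$ to a saturated submodule of $U_\xi$, on which $\mathsf Q_\xi\equiv0$ modulo $p^t$. This is read from the linear and quadratic terms of $f(\xi+\cdot)$. In particular, such a flat is a cell, a line or a plane.

Fix levels $i\ge1$ and $j\ge2\omega$, where $\omega=(2m+6)i$. An admissible line or plane of level $j$ is \emph{planar} if it is contained in an admissible plane of level $2i$. Two admissible lines of level $j$ through a good point $\xi$, with primitive directions $h,h'$, are \emph{conjugate at $\xi$} if $\mathsf Q_\xi(h,h')\equiv0$ modulo $p^\omega$. This depends only on the cell of level $j$ containing $\xi$.

\begin{lemma}\label{geometry}
Let $\xi$ be good, and let $T$ be an admissible line of level $j$ through $\xi$.
\begin{itemize}
\item[(i)] The saturated submodules of $U_\xi$ of rank two on which $\mathsf Q_\xi\equiv0$ modulo $p^{2t}$ take at most two values modulo $p^t$.
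\item[(ii)] Suppose $T$ is not planar. In any family of admissible lines of level $j$ through $\xi$ that includes $T$ and has distinct directions modulo $p^i$, at most $2m$ other lines are conjugate to $T$ at $\xi$.
\item[(iii)] For each direction $L'$ of rank one, at most $mp^\omega$ cells of level $j$ in $T$ contain a good point at which $T$ meets a non-conjugate line of $\mathcal T_j(L')$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write one such submodule as $\ker\alpha$, with $\alpha$ a primitive linear form on $U_\xi$. Then $\mathsf Q_\xi(y,y)\equiv\alpha(y)\alpha'(y)$ modulo $p^{2t}$ for a primitive form $\alpha'$. On any other such submodule this product vanishes modulo $p^{2t}$. By Gauss's lemma one factor vanishes there modulo $p^t$. So the submodule is congruent to $\ker\alpha$ or $\ker\alpha'$ modulo $p^t$.

(ii) Represent all directions by vectors of $U_\xi$, and let $h$ be that of $T$. A conjugate direction can be written $h'=\gamma h+p^\nu y$, where $\nu<i$ and $h,y$ form a basis of a saturated submodule $U'\subset U_\xi$. Then $\mathsf Q_\xi$ vanishes on $U'$ modulo $p^{\omega-2i}=p^{2(m+2)i}$.

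Suppose there are $2m+1$ conjugate directions. By (i), $m+1$ of them lie in the same $U'$ modulo $p^{(m+2)i}$. Each homogeneous part of $f(\xi+\cdot)|_{U'}$ is then a binary form of degree at most $m$ that vanishes modulo $p^{(m+2)i}$ at $m+1$ primitive vectors. The pairwise determinants of these vectors have valuation less than $i$. By Lagrange interpolation, the coefficients of the form are divisible by $p^{2i}$. So $T$ is planar, a contradiction.

(iii) Let $h'$ generate $L'$ and put $\psi(t)=\nabla f(\xi+th)\cdot h'$. The cells in question correspond to residues $t$ modulo $p^j$ with $p^j\mid\psi(t)$ and $p^\omega\nmid\psi'(t)$. Since $j\ge2\omega$, Hensel's lemma shows that $t$ is congruent modulo $p^{j-\omega}$ to a root of $\psi$. There are at most $m$ roots.
\end{proof}

Put $\Theta=1+\lceil4j\log_2p\rceil$. The next lemma says that, after each cell is assigned a few directions on average, no direction retains many collinear pairs.

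\begin{lemma}\label{lists}
Let $\mathcal A$ be a set of $A$ cells of level $j$, each containing a good point. There are sets $D(\tau)$ of directions modulo $p^i$, for $\tau\in\mathcal A$, with $\sum_\tau\#D(\tau)\le(4m+2)\Theta A$ and the following property. For every $L$ of rank one,
\begin{equation}\label{energy}
\sum_{T\in\mathcal T_j(L)\text{ not planar}}(\#T^\circ)^2\le\Gamma A,\qquad\Gamma=4m\Theta p^\omega,
\end{equation}
where $T^\circ=\{\tau\in\mathcal A:\tau\subset T,\ L\bmod p^i\notin D(\tau)\}$.
\end{lemma}

\begin{proof}
Start with all $D(\tau)$ empty. If \eqref{energy} fails for some $L$, there is a power of two $z$ such that the sets $T^\circ$ in the sum with $z\le\#T^\circ<2z$ have total size greater than $\Gamma A/(2z\Theta)$. Record these sets, add $L\bmod p^i$ to $D(\tau)$ for each of their cells, and call this a step of type $z$. The process ends because each step enlarges some $D(\tau)$.

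Fix $z$, and let $\mathcal I$ be the total size of the sets recorded in steps of type $z$. There are at most $\mathcal I/z$ such sets and at most $2z\Theta\mathcal I/(\Gamma A)$ such steps. Let $o(\tau)$ be the number of these sets that contain $\tau$. By construction, their directions are distinct modulo $p^i$.

Count the triples formed by a cell and an ordered pair of these sets through it whose lines are not conjugate there. By Lemma \ref{geometry}(ii) and the Cauchy--Schwarz inequality, there are at least
\[
\sum_\tau o(\tau)\big(o(\tau)-2m-1\big)\ge\mathcal I^2/A-(2m+1)\mathcal I .
\]
A triple is determined by its first set, the step of its second set, and its cell. By Lemma \ref{geometry}(iii), there are at most
\[
\frac{\mathcal I}{z}\cdot\frac{2z\Theta\mathcal I}{\Gamma A}\cdot mp^\omega=\frac{\mathcal I^2}{2A}.
\]
Hence $\mathcal I\le(4m+2)A$. Sum over the at most $\Theta$ values of $z$.
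\end{proof}

\begin{lemma}\label{flats}
Suppose that all points of $S$ are good. Let $K^{(t)}$ be the maximum of $K(S')$ over subsets $S'\subset S$ contained in a plane of level $t$. If $u$ has spectrum in $S$ and $\norm{u}_2=1$, then
\[
\mathcal N_j(u)\le C(m)\,\Theta^2\big(p^\omega K^{(j)}+K^{(i)}\big).
\]
\end{lemma}

\begin{proof}
We bound separately the contributions of cells, planar flats and non-planar lines. Each contribution is a seminorm in $u$. That of the cells is at most $(\sum_\tau\norm{u_\tau}_q^2)^{1/2}\le K^{(j)}$.

We use the following observation twice. Let $(S_\pi)$ be subsets of $S$, each contained in a plane of level $i$. Assign an index $\pi(T)$ to each flat $T$ in some collection. For fixed $L$, \eqref{orth} gives
\[
\sum_T|u_{T\cap S_{\pi(T)}}|^2\le\E_{H_{j,L}}\sum_\pi|u_{S_\pi}|^2 .
\]
After we average over $G_j$, Jensen's inequality removes $\E_{H_{j,L}}$, and with it the dependence on $L$. So the pieces $u_{T\cap S_{\pi(T)}}$ contribute at most
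\begin{equation}\label{members}
\Big\lVert\Big(\sum_\pi|u_{S_\pi}|^2\Big)^{1/2}\Big\rVert_q\le K^{(i)}\Big(\sum_\pi\norm{u_{S_\pi}}_2^2\Big)^{1/2}.
\end{equation}

\emph{Planar flats.} These include all admissible planes of level $j$. For planar $T$, choose an admissible plane of level $2i$ containing it, and let $\pi(T)$ be the reduction of that plane to level $i$. Let $S_\pi$ be the union of the sets $S\cap T$ with $\pi(T)=\pi$. By Lemma \ref{geometry}(i), each point lies in at most two sets $S_\pi$. By \eqref{members}, the contribution is at most $\sqrt2K^{(i)}$.

\emph{Non-planar lines.} There are $p^{4j}$ cells. Those with $\norm{u_\tau}_2\le p^{-4j}$ contribute at most $K^{(j)}$ in total, by the triangle inequality. Split the others into at most $\Theta$ classes, in each of which $\norm{u_\tau}_2$ varies by at most a factor of two. Replace $u$ by its part on one class $\mathcal A$ of $A$ cells, so that $\norm{u_\tau}_2^2\le4/A$, and apply Lemma \ref{lists}.

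For a line $\pi$ of level $i$, let $S_\pi$ consist of the points of $S$ in those cells $\tau\in\mathcal A$ for which $\tau\subset\pi$ and $D(\tau)$ contains the direction of $\pi$. Let $\pi(T)$ be the reduction of $T$ to level $i$. Then $u_T=u_{T\cap S_{\pi(T)}}+u_{T^\circ}$. Since
\[
\sum_\pi\norm{u_{S_\pi}}_2^2\le\frac4A\sum_\tau\#D(\tau)\le4(4m+2)\Theta,
\]
the first terms contribute at most $C\Theta^{1/2}K^{(i)}$ by \eqref{members}.

For the second terms, Minkowski's inequality, \eqref{flat}, H\"older's inequality and \eqref{energy} give, for every $L$,
\[
\E_{G_j}\Big(\sum_T|u_{T^\circ}|^2\Big)^{q/2}
\le\Big(\sum_T\sum_{\tau\in T^\circ}(\#T^\circ)^{1-2/q}|u_\tau|^2\Big)^{q/2}
\le(\Gamma A)^{q/2-1}\sum_{\tau\in\mathcal A}|u_\tau|^q .
\]
The integral of the right-hand side is at most
\[
(\Gamma A)^{q/2-1}A\,\big(2K^{(j)}A^{-1/2}\big)^q=\big(2\Gamma^{1/8}K^{(j)}\big)^q .
\]
Summing over the classes proves the lemma.
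\end{proof}

\begin{proof}[Proof of Theorem \ref{restriction}(a)]
Let $0<\varepsilon<1$. Choose an integer $R_1\ge4(2m+6)/\varepsilon$, and a multiple $R$ of $R_1$ with $C_0/R\le\varepsilon/(4R_1)$. For $j\in\mathcal J$ put $i=j/R_1$. Then $\omega\le\varepsilon j/4$ and $C_0j/R\le\varepsilon i/4$.

Let $S_{\rm bad}=\{\xi\in S:p\mid\Delta(\xi)\}$. Apply Proposition \ref{oneprime} and Lemma \ref{flats} to $S\setminus S_{\rm bad}$. This gives
\[
K(S)\le K(S_{\rm bad})+C(\log p)^2\sum_{j\in\mathcal J}\big(p^{\varepsilon j/2}K^{(j)}+p^{\varepsilon i/4}K^{(i)}\big),
\]
with $C$ independent of $p$ and $S$. So for every prime $p\ge p_0(f,\varepsilon)$ there are $1\le t\le\max\mathcal J$ and $S'\subset S$ with
\[
K(S)\le p^{\varepsilon t}K(S'),
\]
where either $S'$ lies in a plane of level $t$, or $t=1$ and $S'=S_{\rm bad}$. In both cases $p^t$ divides every integer of the form
\begin{equation}\label{minor}
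\Delta(\xi_0)\times\big(\text{a $3\times3$ minor of }(\xi_1-\xi_0,\ \xi_2-\xi_0,\ \xi_3-\xi_0)\big),\qquad\xi_0,\dots,\xi_3\in S'.
\end{equation}
These integers have size at most $N^{C_2}$, where $C_2$ depends only on $f$.

Replace $S$ by $S'$ and repeat with successive primes, until the product $Q$ of the moduli exceeds $N^{C_2}$. As in part (b), $Q=O(N^{C_2+1})$. All the integers \eqref{minor} now vanish, so the final set $S'$ has affine span $\Pi$ of dimension at most two, and $K(S)\le Q^\varepsilon K(S')$.

It remains to show that $K(S')\le CM(S)^{1/8}$. A line either lies in $V$ or meets it in at most $m$ points. So \eqref{trivial} settles all collinear sets, and also the case $\Pi\subset V$. Otherwise $S'$ lies on a curve of degree at most $m$ in $\Pi$, which has at most $m$ irreducible components. A component that is not a line meets each of its nonzero translates in at most $m^2$ points, by B\'ezout's theorem. If $u$ has spectrum on such a component, each nonzero frequency of $|u|^2$ arises from at most $m^2$ pairs. Hence $\norm{u}_4^4\le(1+m^2)\norm{u}_2^4$, as in \cite{Zyg}. Since $C_2$ does not depend on $\varepsilon$, the theorem follows.
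\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i) By Theorem \ref{restriction} there is $q>2$ with $K_q(\Lambda_N)\le C(N^{\bar\ell+s\varepsilon})^{1/2-1/q}$ for all $N\ge1$. Put $N=(32/r)^{1/s}$. The part of $w$ with frequencies outside $\Lambda$ has norm at most $\norm{\D w}_2\le r/8$. The part with frequencies in $\Lambda\setminus\Lambda_N$ has norm at most $2N^{-s}=r/16$. By H\"older's inequality,
\[
\norm{w_{\Lambda_N}\mathbf 1_E}_2\le C\big(\mu(E)N^{\bar\ell+s\varepsilon}\big)^{1/2-1/q}r\le r/16
\]
if $c$ is small. This proves \eqref{stable}. The set $E=\{|w|\ge r/2\}$ satisfies $\norm{w\mathbf 1_E}_2^2\ge3r^2/4$, so its measure exceeds $cr^{\bar\ell/s+\varepsilon}$.

(ii) If $\ell=0$, take a multiple of $\cos(\xi_0\cdot x)$ with $\xi_0\in\Lambda$. Otherwise let $\varphi$ in \eqref{travel} be a fixed smooth bump rescaled to width $\theta\le1$. The map $x\mapsto(v_1\cdot x,\dots,v_\ell\cdot x)$ sends $\mu$ to the uniform measure on the $\ell$-torus. So the wave is supported on a set of measure at most $C\theta^\ell$, and its $H^s$ norm is at most $C\theta^{-s}$ times its $L_2$ norm. The same holds for its real or its imaginary part, which is again a solution. Take $\theta=C'r^{1/s}$ with $C'$ large, and normalise. \qed

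\subsection{Proof of Proposition \ref{estimator} and Corollary \ref{rates}}

Given Theorem \ref{main}, the argument follows \cite{LL,LM}. Write $P_b$ for the empirical mean on block $b$ before corruption. Fewer than half of the points lie outside the blocks, and this affects only constants.

\begin{lemma}\label{blocks}
Let $\mathscr G$ be a class of functions of $(X,Y)$ with variances at most $v^2$. Let $\mathcal R=\E\sup_{G\in\mathscr G}|n^{-1}\sum_i\epsilon_iG(X_i,Y_i)|$, where the $\epsilon_i$ are independent signs. With probability at least $1-e^{-B/800}$, each $G\in\mathscr G$ satisfies
\[
|P_bG-\E G|\le\theta:=C\big(v\sqrt{B/n}+\mathcal R\big)
\]
on all but $B/20$ blocks, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\chi(t)=\min\{1,(2|t|/\theta-1)_+\}$. The fraction of exceptional blocks is at most $Z=\sup_GB^{-1}\sum_b\chi(P_bG-\E G)$. By Chebyshev's inequality each summand has mean at most $8v^2B/(n\theta^2)$. By symmetrisation and contraction, $\E Z$ exceeds this by at most an absolute multiple of $\mathcal R/\theta$. So $\E Z\le1/40$ for large $C$. The bounded differences inequality gives $Pr(Z>1/20)\le e^{-B/800}$.
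\end{proof}

\begin{proof}[Proof of Proposition \ref{estimator}]
Put $\norm{w}_\lambda^2=\norm{w}_2^2+\lambda\norm{\D w}_2^2$ and $W=\{w\in\Hc-\us:\norm{w}_\lambda\le r\}$. Let $\alpha=(B+k_\lambda(r))/n$. Every $w\in W$ satisfies
\[
\sum_\xi\big(1+r^2\langle\xi\rangle^{2s}+\lambda|P(\xi)|^2\big)|\hat w(\xi)|^2\le5r^2 .
\]
By the Cauchy--Schwarz inequality, the Rademacher averages of $W$ and of $\{e\,w:w\in W\}$ are at most $r\sqrt{5\alpha}$ and $\sigma r\sqrt{5\alpha}$.

Let $\epsilon_0$ be the bound on $\mu(E)$ in \eqref{stable} at radius $r/2$, and put $a=r/\sqrt{\epsilon_0}$. Apply Lemma \ref{blocks} to the classes $\{e\,w\}$ and $\{\min(w^2,a^2)\}$, with $w\in W$. The first has mean zero and $v=\sigma r$. The second has $v=ar$ and, by contraction, $\mathcal R\le4ar\sqrt{5\alpha}$. By \eqref{cond}, both deviations $\theta$ are at most $r^2/1024$. At most $B/10$ blocks are corrupted. So with the stated probability, for each $w\in W$ both deviation bounds hold on at least $4B/5$ uncorrupted blocks.

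If $w\in W$ and $\norm{w}_\lambda=r$, then on these blocks
\[
P_bw^2+\lambda\norm{\D w}_2^2\ge r^2/128 .
\]
This is clear if $\lambda\norm{\D w}_2^2\ge r^2/128$. Otherwise $\norm{w}_2^2\ge127r^2/128$ and $\norm{\D w}_2\le\norm{w}_2/8$. As $\mu(|w|>a)\le\epsilon_0$, Theorem \ref{main} gives $\E\min(w^2,a^2)\ge\frac{15}{16}\norm{w}_2^2\ge0.9r^2$, and the claim follows.

For $h=\us+w\in\Hc$ and an uncorrupted block,
\[
L_b(h)-L_b(\us)+\lambda\Psi(h)=P_bw^2+\lambda\norm{\D w}_2^2-2P_b(e\,w).
\]
If $\norm{w}_\lambda\le r$, this is at least $-r^2/512$ on a majority of blocks. If $\norm{w}_\lambda=tr$ with $t\ge1$, then $w/t\in W$ by convexity, and it is at least $t^2r^2/128-tr^2/512\ge3r^2/512$ on a majority of blocks. So the criterion \eqref{mom} is at most $r^2/512$ at $\us$, and at least $3r^2/512$ at every $h$ with $\norm{h-\us}_\lambda\ge r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
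(i) Since $\kappa\le d-1<2s$, summation over dyadic shells gives $k_\infty(r)\le Cr^{-(\kappa+\varepsilon)/s}$. Since $|P|\ge1$ off $\Lambda$,
\[
k_\lambda(r)-k_\infty(r)\le\sum_\xi\big(\lambda+r^2\langle\xi\rangle^{2s}\big)^{-1}\le C\lambda^{d/(2s)-1}r^{-d/s}\le C .
\]
So the left-hand side of \eqref{cond} is at most $C(\bar\eta+r^{-(\kappa+\varepsilon)/s}/n)$. With $\varepsilon/s$ in place of $\varepsilon$, \eqref{cond} then follows from four inequalities, one for each term in the definition of $r$.

(ii) It suffices to prove each term separately. For the last two, we compare the model $\us=0$, $e=0$ with a model that has target $w$ and $Pr(Y\ne0)\le\eta/4$. In the second model, by Markov's inequality, the adversary can set all responses to zero with probability at least $3/4$. So in one of the two models the error is at least $\norm{w}_2/2$ with probability at least $3/8$.

For $\eta^{s/\ell}$, take $e=0$ and $w$ from Theorem \ref{main}(ii). For $\sigma\sqrt\eta$, take $w=c\sigma\sqrt\eta\cos(\xi_0\cdot x)$ with $\xi_0\in\Lambda$, and $Y=4\zeta w(X)/\eta$, where $\zeta$ is an independent Bernoulli variable of mean $\eta/4$. The conditional variance is at most $4c^2\sigma^2\le\sigma^2$.

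For the first term, let the noise be Gaussian and let $N$ be the largest integer with $N^{2s}\#\Lambda_N\le n/\sigma^2$. The real solutions with spectrum in $\Lambda_N$ form a space of dimension $\#\Lambda_N$. Those whose coordinates in an orthonormal basis lie in $\{0,c\sigma/\sqrt n\}$ belong to $\Hc$. The Varshamov--Gilbert bound and Fano's inequality \cite[Chapter 2]{Tsy} give a squared error of order $\sigma^2\#\Lambda_N/n=(\sigma^2/n)^{2s/(2s+\kappa)+o(1)}$.
\end{proof}

\end{document}
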